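# Nearly Optimal Sample Bounds for Polynomial-time Learning of Probabilistic Deterministic Finite State Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Palmer and Goldberg proved that probabilistic deterministic finite automata (PDFAs) with $\mu$-distinguishable states can be learned in variation distance from polynomially many strings, however long the strings are. We determine the polynomial. For $n$ states, $k$ symbols, accuracy $\epsilon$ and failure probability $\delta$, a polynomial-time algorithm needs only

$$O\left(\frac{nk+\ln(1/\delta)}{\epsilon^2}+\frac{nk\ln(2nk/\delta)}{\epsilon\mu^2}\right)$$

strings, under a weaker notion of distinguishability. Subject to mild restrictions on the parameters, the first term is necessary for every learner. The second is unnecessary when time is unlimited, but up to polylogarithmic factors it is necessary for every polynomial-time learner if noisy parity is subexponentially hard. To prove this we embed an arbitrary acyclic binary PDFA in a distinguishable one, in such a way that the differences between states are of no use on a smaller sample.

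*Key words:* Computational complexity, sample complexity, probabilistic automata

## 1 Introduction

A probabilistic deterministic finite automaton (PDFA) writes a random string by walking through a labelled graph. At each state it draws a symbol, and that symbol decides the next state. Anyone who knows the graph can recover the walk from the string, which is not true of hidden Markov models in general. A learner sees only the strings. Throughout, $n$ bounds the number of states, $k$ is the alphabet size, $\epsilon$ is the permitted error and $\delta$ is the failure probability.

Kearns et al. [14] showed that learning unrestricted PDFAs is as hard as learning parity with noise (LPN). Positive results therefore assume that the suffix distributions of any two states are at distance at least $\mu$. With the $L_\infty$ distance in this role, Ron et al. [18] learned acyclic PDFAs. Clark and Thollard [9] learned general PDFAs in KL-divergence, given a bound on expected string length. Palmer and Goldberg [17] removed the length bound by measuring error in variation distance. For constant $\delta$, and ignoring logarithms, their sample sizes add up to

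$$\frac{n^4k^4}{\epsilon^3}+\frac{n^2k^2}{\epsilon\mu^2}.$$

Other work has relaxed the assumption or refined the algorithms. Guttman et al. [13] separate states in the $L_2$ distance. Castro and Gavaldà [7] and Balle et al. [2] give adaptive algorithms with fewer input parameters, and Balle et al. separate states by the probabilities of prefixes. Incremental and streaming algorithms appear in [12,3,4]. On the negative side, it is shown in [2] that algorithms confined to a certain type of statistical query need $\Omega(\mu^{-(1-c)})$ queries for every $c>0$. We know of no earlier polynomial-time algorithm whose sample size is nearly linear in $nk$. Nor do we know of a lower bound for general polynomial-time learners that fixes the exponent of $\mu$.

Here we show that the number of strings needed for learning in polynomial time is, up to polylogarithmic factors,

$$\frac{nk}{\epsilon^2}+\frac{nk}{\epsilon\mu^2}. \tag{1}$$

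The upper bound (Theorem 17) is unconditional and independent of string length. It allows each pair of states to be separated in any of the $L_\infty$, $L_2$ and prefix distances, and $nk$ may be replaced by the number of transitions. A variant of the algorithm needs no input other than the sample (Corollary 18).

The lower bounds assume $k\ge3$, $\epsilon$ below a constant and $\mu=O(1/\log n)$. The first term of (1) is necessary for all learners (Theorem 19). The second is necessary for polynomial-time learners if LPN is subexponentially hard and $n$ is at least polylogarithmic in the other parameters (Theorem 16). Superpolynomial hardness of LPN already shows that no exponent in (1) can be lowered. These bounds apply to any hypothesis whose probabilities can be evaluated efficiently. A restriction on time is essential for the second term, since with unlimited time about $nk\log n/\epsilon^2$ strings suffice for every PDFA (Theorem 20).

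As in [9,17], we first find the graph (Sections 3 and 4) and then its probabilities (Section 5). The algorithms are close to known ones, and the gain comes mostly from the analysis. Sections 6 and 7 give the reduction behind Theorem 16. Adding faint hints to a hard problem, so that it becomes easy only on large samples, is an idea of Decatur et al. [10]. Faint hints alone would account for a factor $1/(\epsilon\mu^2)$. We gain the further factor $nk$ by encrypting the hints with a key stored in the transition table. The encryption adapts Maurer's bounded-storage cipher [16] and the masking used against side-channel attacks [8].

## 2 Terms and Definitions

We use the model of [17]. The base of $\log$ is 2, and $\epsilon,\delta,\mu\in(0,1]$.

**Definition 1** *A PDFA $A=(Q,\Sigma,q_0,q_f,\tau,\gamma)$ has a finite state set $Q$, an alphabet $\Sigma$, an initial state $q_0\in Q$ and a final state $q_f\notin Q$. Each $\gamma(q,\cdot)$ is a distribution on $\Sigma$. A pair $(q,\sigma)$ with $\gamma(q,\sigma)>0$ is a transition, and it leads to $\tau(q,\sigma)\in Q\cup\{q_f\}$. Every state has a path of transitions to $q_f$.*

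In state $q$ the automaton emits $\sigma\sim\gamma(q,\cdot)$ and moves to $\tau(q,\sigma)$. It stops at $q_f$. Let $D_q$ be the law of the output when it starts at $q$, and let $D_A=D_{q_0}$. We write $t$ for an upper bound on the number of transitions. Thus $|Q|\le t$, and one may always take $t=nk$.

Error is measured by $L_1(D,D')=\sum_s|D(s)-D'(s)|$. We also write $\mathrm{TV}=L_1/2$. The KL-divergence uses natural logarithms, so Pinsker's inequality reads $L_1^2\le2\,\mathrm{KL}$.

**Definition 2** *For a summable function $f$ on $\Sigma^*$, put*

$$\|f\|=\max\Big\{\sup_{x\in\Sigma^*}\Big|\sum_{s\in x\Sigma^*}f(s)\Big|,\ \Big(\sum_s f(s)^2\Big)^{1/2}\Big\}.$$

*A PDFA is $\mu$-separated if $\|D_q-D_{q'}\|\ge\mu$ for all distinct $q,q'\in Q$. It is $\mu$-distinguishable if $\max_s|D_q(s)-D_{q'}(s)|\ge\mu$ for all such pairs.*

The second condition is the one used in [9,17,18], and it implies the first. The gap can be exponential. A chain of $n$ states that emit bits with evenly spaced biases in $[1/3,2/3]$ is $1/(3n)$-separated, but its distinguishability is at most $(2/3)^{n-1}$. We prove upper bounds for separated automata and lower bounds for distinguishable ones.

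**Definition 3** *A learner receives integers $n,k,1/\epsilon,1/\mu$ and $N=N(n,k,\epsilon,\mu)$ independent strings from $D_A$. Whenever $A$ is $\mu$-distinguishable, with at most $n$ states and $k$ symbols, it must output with probability at least $2/3$ a distribution $D'$ with $L_1(D_A,D')\le\epsilon$. It is efficient if its time is polynomial in these integers and the total length of the sample, and $D'(s)$ can be computed in polynomial time from its output and $s$.*

We use one result on hypothesis selection, the minimum distance estimate [11, Chapter 6]. Let $\mathcal C$ be a class of distributions, and let $\mathcal Y$ consist of the sets $\{s:D'(s)>D''(s)\}$ with $D',D''\in\mathcal C$. Let $\hat D$ be the empirical distribution of a sample from $D$. If $D^*\in\mathcal C$ minimises $\sup_{Y\in\mathcal Y}|D^*(Y)-\hat D(Y)|$ to within $\zeta$, then

$$L_1(D^*,D)\le3\inf_{D'\in\mathcal C}L_1(D',D)+4\sup_{Y\in\mathcal Y}|\hat D(Y)-D(Y)|+2\zeta. \tag{2}$$

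## 3 Constructing the Graph

Algorithm 1 grows a labelled graph $G$ with a root $v_0$ and a final node $q_f$. A string *leaves $G$ at $(v,\sigma)$ with suffix $s'$* if it equals $x\sigma s'$, where $x$ labels a path from the root to a non-final node $v$ that has no edge labelled $\sigma$. Let $\rho(G)$ be the probability that a string from $D_A$ leaves $G$. For a multiset $S$, let $\hat S$ be its empirical distribution.

```
Algorithm 1

Input: mu, an integer m, and m + N1 strings.

G has nodes v0 and qf, and no edges;  S[v0] := the first m strings;
for each remaining string that leaves G, at (v,a) with suffix s':
    if s' is empty, add the edge (v,a,qf);
    else
        add s' to the multiset S[v,a] (initially empty);
        if |S[v,a]| = m
            if the empirical distributions of S[v,a] and of S[w], for
               some non-final node w, are within mu/2 in the norm ||.||
                add the edge (v,a,w);
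            else
                add a node w with S[w] := S[v,a], and the edge (v,a,w);
return G.
```

Fig. 1. Finding the graph in one pass

**Definition 4** *$G$ is correct if there is an injection $\phi$ from its nodes to $Q\cup\{q_f\}$ with $\phi(v_0)=q_0$ and $\phi(q_f)=q_f$, such that $\tau(\phi(v),\sigma)=\phi(w)$ for every edge $(v,\sigma,w)$.*

The pairs $(v,\sigma)$ are the candidate nodes of [9]. In [17] one sample is reused at every stage, which calls for a union bound over exponentially many graphs. We process each string once, as in [12,3]. A string is then spent only when it leaves $G$, and each transition can absorb at most $m$ such strings.

## 4 Analysis of the Graph Construction

**Proposition 5** *Let $S$ consist of $m$ independent strings from $D$, and let $x\ge1$. With probability at least $1-2e^{-x}$, we have $\|\hat S-D\|\le2\sqrt{x/m}$.*

**Proof:** Order $\Sigma^*$ lexicographically and embed this countable order in the reals. The strings with a given prefix form an interval. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the empirical and true distribution functions differ somewhere by more than $u$ with probability at most $2e^{-2mu^2}$. Taking $u=\sqrt{x/m}$ bounds the prefix part of the norm, except with probability $2e^{-2x}\le e^{-x}$.

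The $L_2$ part has mean at most $m^{-1/2}$, and it changes by at most $\sqrt2/m$ when one string is replaced. By McDiarmid's inequality it exceeds $m^{-1/2}+\sqrt{x/m}$ with probability at most $e^{-x}$. □

For the rest of this section, let $A$ be $\mu$-separated and let

$$m\ge65\mu^{-2}\ln(8t/\delta). \tag{3}$$

**Proposition 6** *With probability at least $1-\delta/4$, the graph is correct throughout Algorithm 1 and at most $tm$ strings leave it.*

**Proof:** We generate the input in a convenient way. For each transition $e$ that does not lead to $q_f$, prepare an independent list of $m$ strings from $D_{\tau(e)}$. Prepare one more list, from $D_A$, for the root. There are at most $t$ lists.

While $G$ is correct, produce the next input by running $A$ until it halts or takes a transition $e$ that has no counterpart in $G$. If it has not halted, append the next unused string of the list for $e$. One is available, because $e$ receives its edge after $m$ uses. Unused entries are independent of the past, so given the past the new string has law $D_A$. If $G$ ever becomes incorrect, draw the remaining strings directly.

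By Proposition 5 and (3), with probability at least $1-\delta/4$ every list has empirical distribution at distance less than $\mu/4$ from its source. Assume this, and suppose $G$ is correct so far.

A suffix is empty exactly when its transition leads to $q_f$, so the edges added to $q_f$ are right. A full multiset $S[v,\sigma]$ is the list for $(\phi(v),\sigma)$, and each $S[w]$ is a list drawn from $D_{\phi(w)}$. Their distance is below $\mu/2$ if $\phi(w)=\tau(\phi(v),\sigma)$, and above $\mu/2$ otherwise. So $G$ stays correct. Each string that leaves $G$ does so at a transition of $A$, and at most $m$ strings leave at any one transition. □

**Theorem 7** *With probability at least $1-\delta/2$, Algorithm 1 returns a correct graph $G$ with $\rho(G)\le4tm/N_1$.*

**Proof:** Let $\rho_i$ be the value of $\rho$ just before the $i$-th of the $N_1$ strings is read, and let $X_i$ indicate that this string leaves the graph. Given the past,

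$$E[e^{-X_i}]=1-(1-e^{-1})\rho_i\le e^{-\rho_i/2}.$$

Hence $\exp(\sum_i\rho_i/2-\sum_iX_i)$ has mean at most 1. By Markov's inequality, $\sum_i\rho_i\le2\sum_iX_i+2\ln(4/\delta)$ with probability at least $1-\delta/4$.

The graph only grows, so the final value of $\rho$ is at most every $\rho_i$. Together with Proposition 6, this gives $N_1\rho(G)\le2tm+2\ln(4/\delta)\le4tm$. □

## 5 Estimating Transition Probabilities

Suppose $G$ is correct. Let $F$ be the PDFA obtained by restricting $A$ to the states represented in $G$ and redirecting to $q_f$ each of their transitions that is absent from $G$. If a string from $D_A$ is cut just after the symbol at which it leaves $G$, or left whole if it does not leave, the result has law exactly $D_F$. In particular,

$$L_1(D_A,D_F)\le2\rho(G). \tag{4}$$

```
Algorithm 2

Input: G, and N2 fresh strings.

cut each string just after the symbol at which it leaves G, if it does;
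direct every missing edge of G to qf;
fail unless every cut string labels a path from the root to qf;
N[q,a] := total number of uses of the edge (q,a) by the cut strings;
N[q]   := sum of N[q,a] over a;
delete the unused nodes and edges;
return the automaton H with probabilities N[q,a] / N[q].
```

Fig. 2. Finding the probabilities

In this section write $N=N_2$. Let $N_q$ be the count for state $q$, let $\gamma_q=\gamma(q,\cdot)$, and let $\hat\gamma_q$ be the estimate of $\gamma_q$.

An error in $\hat\gamma_q$ is paid for at every visit to $q$, but a state with many visits is also estimated well. This observation is due to [17]. A bound nearly linear in the number of transitions is given in [5] for a related problem, with one trajectory and a different loss. We balance the two effects exactly by counting visits under the hypothesis.

**Proposition 8** *$H$ is a PDFA, and its expected number of visits to $q$ is $N_q/N$.*

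**Proof:** Each retained state has a path of used edges to $q_f$. So $H$ is a PDFA, and its matrix $\Pi$ of transition probabilities between non-final states has spectral radius below 1. The vector of expected visits is therefore the unique solution of $x=\mathbf 1_{q_0}+x\Pi$. Every visit in the sample either begins a string or follows a transition, so $(N_q/N)_q$ is a solution. □

Let $p_q$ be the probability that $F$ visits $q$, and let $v_q$ be its expected number of visits.

**Proposition 9** *With probability at least $1-2e^{-Np_q/16}$, we have $Nv_q/2\le N_q\le2Nv_q$.*

**Proof:** Assume $p_q>0$, and let $X$ count the visits made by one string. Given $X>0$, it is geometric on $\{1,2,\dots\}$ with mean $g=v_q/p_q$. Hence for $j\ge1$,

$$E[X^j]\le E[X(X+1)\cdots(X+j-1)]=p_q\,j!\,g^j.$$

So $Z=X/g$ has mean $p_q$ and satisfies $E[e^{Z/4}]\le1+p_q/3$ and $E[e^{-Z/4}]\le1-3p_q/16$. By Markov's inequality, a sum of $N$ independent copies exceeds $2Np_q$ with probability at most $e^{-Np_q/6}$. It falls below $Np_q/2$ with probability at most $e^{-Np_q/16}$. □

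The count $N_q$ depends on the symbols drawn at $q$, so we need a bound that holds for many sample sizes at once. Its first step is a weak form of an inequality of Agrawal [1].

**Proposition 10** *Let $\pi$ have support of size $d$, and let $\hat\pi_j$ be the empirical distribution of the first $j$ terms of an i.i.d. sequence from $\pi$. For an integer $J\ge1$, put $Y=J\sup_{j\ge J}\mathrm{KL}(\hat\pi_j\|\pi)$. Then $E[e^{Y/2}]\le4^d$.*

**Proof:** Put $V=j\,\mathrm{KL}(\hat\pi_j\|\pi)$, with $V=0$ when $j=0$. We first show that $E[e^{V/2}]\le3^{d-1}$ for every $j$. This is trivial for $d=1$. For $d=2$, the Chernoff bound gives $\Pr(V>x)\le2e^{-x}$, and integration gives $E[e^{V/2}]\le3$.

For larger $d$, the chain rule writes $V$ as a sum of two statistics of the same kind. The first is for the two outcomes "first symbol" and "any other symbol". The second is for the draws that differ from the first symbol. Given their number, those draws are i.i.d. on $d-1$ symbols, and the claim follows by induction.

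The sequence $(\hat\pi_j)_{j\ge J}$ is a reverse martingale, and $\exp(J\,\mathrm{KL}(\cdot\|\pi)/4)$ is convex. Doob's $L_2$ maximal inequality now gives $E[e^{Y/2}]\le4\cdot3^{d-1}\le4^d$. □

**Theorem 11** *If $G$ is correct, then with probability at least $1-\delta/2$,*

$$L_1(D_F,D_H)\le4\sqrt{\frac{t\ln4+\ln(4/\delta)}{N}}+\frac{32\,t\ln(8t/\delta)}{N}.$$

**Proof:** Call $q$ *frequent* if $p_q\ge16\ln(8t/\delta)/N$, and *rare* otherwise. If $q_0$ is rare then the bound exceeds 2, so assume it is frequent.

Give each state $q$ an independent infinite tape of symbols from $\gamma_q$. Generate the sample by reading the next tape entry at each visit. Then $\hat\gamma_q$ is the empirical distribution of the first $N_q$ entries.

For frequent $q$, put $J_q=\lceil Nv_q/2\rceil$, and let $Y_q$ be the variable of Proposition 10 for this tape and $J=J_q$. By Proposition 9, with probability at least $1-\delta/4$ all frequent states satisfy $J_q\le N_q\le4J_q$. The $Y_q$ are independent, so $E[\exp(\sum_qY_q/2)]\le4^t$. Hence with probability at least $1-\delta/4$ we have $\sum_qY_q\le2(t\ln4+\ln(4/\delta))$. When both events occur,

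$$\sum_{q\text{ frequent}}N_q\,\mathrm{KL}(\hat\gamma_q\|\gamma_q)\le8\big(t\ln4+\ln(4/\delta)\big). \tag{5}$$

Let $D_F'$ and $D_H'$ be the output laws when the two automata are stopped on entering a rare state. Then $\mathrm{KL}(D_H'\|D_F')$ is the sum over frequent $q$ of $\mathrm{KL}(\hat\gamma_q\|\gamma_q)$, weighted by the expected number of visits that $H$ makes to $q$ before stopping. By Proposition 8 this weight is at most $N_q/N$. So (5) and Pinsker's inequality bound $L_1(D_F',D_H')$ by the first term in the statement.

Couple the stopped outputs optimally. If they agree and $F$ met no rare state, then the complete outputs agree. Therefore

$$L_1(D_F,D_H)\le L_1(D_F',D_H')+2\sum_{q\text{ rare}}p_q,$$

which gives the second term. □

## 6 Constructing Hard Automata

Let $B$ be any PDFA over $\{0,1\}$ with at most $b$ states, whose strings have length at most $\ell$. Nothing is assumed about its distinguishability. We embed $B$ in an automaton $A_z$ over $\{\#,0,1,\dots,k-2\}$, where $k\ge3$.

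Informally, $A_z$ announces $h$ random positions in a secret key $z$ and remembers the parity $\omega$ of the bits found there. It then runs $B$. At any step it may be interrupted, and it then gives a faint hint about its state and halts. The hints make the states distinguishable, but every hint about $B$ is masked by $\omega$.

The construction has integer parameters $h\ge1$ and $d\ge0$, and parameters $\alpha,\beta\in(0,1/2]$. Put

$$K=2^d(k-1),\qquad L=h(d+1)+\ell,\qquad p=\frac1{2L}.$$

Identify $[K]$ with $\{0,1\}^d\times\{0,\dots,k-2\}$. The *key* is an array $z\in\{0,1\}^{h\times K}$.

Let $r$ be the least power of two with $r\ge1+\lceil\log b\rceil$. Give the states $q$ of $B$ distinct codes $c(q)\in\{0,1\}^r$ that begin with 0. Put $U=h2^{d+1}$. Choose distinct binary *names* of length $\lceil\log U\rceil$: one name $u_{i,x}$ for each $i\in[h]$ and $x\in\{0,1\}^{\le d}$, and one further name $u_*$.

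**Initial state.** With probability $1-\alpha$ it emits $\#$ and halts. Otherwise it emits 0 and moves to the address state $(1,\text{empty},0)$. We then say that the string *enters*.

**Working states.** These are the address states and payload states below. Each has a label $(u,w)$, where $u$ is a name and $w$ is a bit vector. With probability $p$ the state is *interrupted*: it emits $\#$ and moves to the hint state $T(u,w)$. Otherwise it acts as follows.

- The *address state* $(i,x,\omega)$, with $\omega\in\{0,1\}$, has label $(u_{i,x},\omega)$. If $|x|<d$, it emits a fair bit and appends that bit to $x$. If $|x|=d$, it emits a uniform $\sigma\in\{0,\dots,k-2\}$ and sets $\omega'=\omega\oplus z_{i,x\sigma}$. It then moves to $(i+1,\text{empty},\omega')$ if $i<h$, and to the payload state $(q_0^B,\omega')$ if $i=h$.
- The *payload state* $(q,\omega)$ has label $(u_*,\,c(q)\oplus(\omega,\dots,\omega))$. It makes one step of $B$ from $q$ and keeps $\omega$. It halts if $B$ does.

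Distinct working states have distinct labels, since the first bit of a payload label is $\omega$.

**Hint states.** If $|w|>1$, the state $T(u,w)$ emits a fair bit and moves to $T(u,w')$, where $w'$ is the corresponding half of $w$. If $|w|=1$, it emits a bit that equals $w$ with probability $(1+\beta)/2$, and moves to the name state for $u$.

**Name states.** There is one for each nonempty binary string of length at most $\lceil\log U\rceil$. It emits the first bit of that string and moves to the state for the remainder, halting if nothing remains.

There are at most $2U$ address states, $2U$ hint states serving them, and $4U$ name states. The payload states and their hint states number at most $4br$. So $A_z$ has at most

$$8U+4br+1 \tag{6}$$

states. An *address* is an element $a\in[K]^h$, written with $h(d+1)$ symbols. For every address $a$ and binary string $s$,

$$D_{A_z}(0as)=\alpha K^{-h}(1-p)^{h(d+1)+|s|}D_B(s). \tag{7}$$

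The right-hand side does not depend on $z$.

**Proposition 12** *For every $z$, the automaton $A_z$ is $(p\beta/r)$-distinguishable.*

**Proof:** The state $T(u,w)$ emits an index $i$, a bit $y$ and the name $u$. This string has probability $(1+\beta)/(2|w|)$ if $y=w_i$, and $(1-\beta)/(2|w|)$ otherwise.

Two hint states that differ in $u$ or in $|w|$ have disjoint supports, so they differ on some string by at least $1/(2r)\ge\beta/r$. Any other two hint states differ on some string by $\beta/|w|\ge\beta/r$. Two working states have distinct labels, so they differ by at least $p\beta/r$ on a string that begins with $\#$.

Each working state gives probability at least $p/(2r)$ to some string of length above 1 that begins with $\#$. No state of another kind generates such a string. The initial state gives the string $\#$ probability at least $1/2$, while hint and name states never emit $\#$. Finally, the name states generate distinct point masses, and a hint state gives no string probability above $3/4$. All these gaps are at least $p\beta/r$. □

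## 7 Analysis of the Hard Automata

The hints leak information about the key, and that information could in turn help to unmask other hints. The next proposition controls this until there are about $hK/\beta^2$ hints. In it we write bits as signs.

**Proposition 13** *Let $K\ge64$, $0\le M_0\le M$ and $M\beta^2\le hK/32$. Let $z$ be uniform in $\{\pm1\}^{h\times K}$. For $j\le M_0$, let $\chi_j$ be any fixed $\pm1$-valued function of $z$. For $M_0<j\le M$, let*

$$\chi_j(z)=\xi_j\prod_{i=1}^hz_{i,a_j(i)},$$

*where the $\xi_j$ are fixed signs and the addresses $a_j$ are uniform and independent of each other and of $z$. Given $z$ and the addresses, let $y_1,\dots,y_M$ be independent signs with means $\beta\chi_j(z)$.*

*Then replacing all $y_j$ with $j>M_0$ by independent fair signs changes the joint law of the addresses and $y_1,\dots,y_M$ by at most $M2^{-h/2}$ in $\mathrm{TV}$.*

**Proof:** Fix $j>M_0$. Let $\mathcal F$ consist of the addresses and signs with index below $j$, and put $\Delta=E[\chi_j(z)\mid\mathcal F,a_j]$. Let $z'$ be a conditionally independent copy of $z$ given $\mathcal F$. Since $a_j$ is independent of $(z,z',\mathcal F)$, averaging over it gives

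$$E[\Delta^2]=E\Big[\prod_{i=1}^h\frac{\langle z_i,z_i'\rangle}{K}\Big],$$

where $z_i$ denotes row $i$. Let $\mathcal E$ be the event $\sum_i|\langle z_i,z_i'\rangle|>hK/2$. Outside $\mathcal E$, the inequality of arithmetic and geometric means bounds the product by $2^{-h}$. Hence

$$E[\Delta^2]\le2^{-h}+\Pr(\mathcal E). \tag{8}$$

Suppose for a moment that $z$ is fixed and $z'$ is uniform. Hoeffding's inequality, with a union bound over the signs of the $h$ inner products, gives $\mathcal E$ probability at most $2^he^{-hK/8}\le e^{-hK/16}$. Now let $f$ be the density of the key given $\mathcal F$. Densities, norms and $E_z$ are taken with respect to the uniform distribution on keys. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E\mid\mathcal F,z)\le\|f\|_2\,e^{-hK/32}. \tag{9}$$

To bound the mean of $\|f\|_2$, fix the earlier addresses. For $y\in\{\pm1\}^{j-1}$, put

$$g_y(z)=\prod_{i<j}\big(1+\beta y_i\chi_i(z)\big).$$

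The earlier signs equal $y$ with probability $2^{-(j-1)}E_z[g_y]$, and in that case $f=g_y/E_z[g_y]$. Therefore

$$E\|f\|_2=2^{-(j-1)}\sum_y\|g_y\|_2\le\Big(2^{-(j-1)}\sum_yE_z[g_y^2]\Big)^{1/2}=(1+\beta^2)^{(j-1)/2}\le e^{hK/64}.$$

By (9), $\Pr(\mathcal E)\le e^{-hK/64}\le2^{-h}$. By (8), $E[\Delta^2]\le2^{1-h}$.

Compare the law in which the first $j$ signs are genuine and the rest are fair with the law in which only the first $j-1$ are genuine. Given $\mathcal F$ and $a_j$, the genuine $y_j$ has mean $\beta\Delta$. So the two laws are at $\mathrm{TV}$ distance $\beta E|\Delta|/2\le2^{-h/2}$. Summing over $j$ completes the proof. □

From now on, put

$$P=\frac{nk}{\epsilon\mu^2}.$$

The next theorem needs no hardness assumption. It says that a learner using noticeably fewer than $P$ strings can learn automata that have no distinguishability at all.

**Theorem 14** *There is an absolute constant $C$ with the following property. Let $b,\ell\ge2$, let $\eta\in(0,1)$ be rational, and put $R=(\ell+\log^2P)\log b$. Suppose that*

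$$k\ge3,\qquad\epsilon\le\frac{\eta}{40},\qquad\mu\le\frac1{CR},\qquad n\ge C(b\log b+\log P),$$

*and that a learner uses $N\le\eta P/(CR^2)$ strings at these parameters. Let $B$ be any binary PDFA with at most $b$ states and strings of length at most $\ell$.*

*Then from $N$ strings of $D_B$ and one call to the learner one obtains, with probability at least $0.51$, a function $f$ with*

$$\sum_{s\in\{0,1\}^{\le\ell}}|f(s)-D_B(s)|\le\eta.$$

*For fixed $\eta$ and an efficient learner, $f$ is found and evaluated in time polynomial in $P$.*

**Proof:** *Parameters.* Take $h=\lceil2\log(20P)\rceil$, and let $d$ be the largest integer with $32h2^d\le n$. Take $\alpha=20\epsilon/\eta\le1/2$ and $\beta=\mu r/p$.

We have $r=O(\log b)$ and $L=O(\ell+\log^2P)$, so $\beta=O(\mu R)$. For large $C$ it follows that $\beta\le1/2$, $d\ge6$, $K\ge64$ and $4br+1\le n/2$. Also $8U\le n/2$. By (6) and Proposition 12, each $A_z$ has at most $n$ states and is $\mu$-distinguishable.

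The choice of $d$ gives $hK\ge n(k-1)/64\ge nk/96$. Hence, again for large $C$,

$$20N\alpha\beta^2\le\frac{400\,nk}{C}\Big(\frac{\beta}{\mu R}\Big)^2\le\frac{hK}{32}. \tag{10}$$

*Simulation.* Choose a uniform key $z$. Produce each of $N$ strings by running $A_z$ until it halts or reaches a payload state. This needs no knowledge of $B$.

If it reaches a payload state, take a fresh string from $D_B$ and copy it, with probability $p$ of an interruption before each symbol. On an interruption, emit $\#$, then $1+\log r$ fair bits, then $u_*$, and halt. The only departure from $A_z$ is that the biased bit of a payload hint has become fair.

We compare this sample with $N$ genuine strings from $A_z$, where $z$ is uniform and is not revealed. In both experiments, condition on the following data:

- which strings enter, and where each is interrupted, if at all;
- all payload symbols and all index bits of hints;
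- the address symbols of every string that is not interrupted in the payload.

These data have the same law in both experiments and are independent of $z$. Given them, the strings interrupted in the payload have independent uniform addresses, independent of $z$. Apart from these addresses, all that remains undetermined is one hint bit for each of the $M$ interrupted strings.

For an interruption at an address state, the genuine bit is biased towards a fixed function of $z$. For an interruption at a payload state $(q,\omega)$ with index $i$, it is biased towards $c(q)_i\oplus\omega$. Here $c(q)_i$ is fixed by the conditioning, and $\omega$ is the parity of the addressed key bits. This is the setting of Proposition 13, with the address interruptions listed first.

By Markov's inequality, $M\le20N\alpha$ except with probability $1/20$. In that case (10) lets us apply the proposition, and $M2^{-h/2}\le P2^{-h/2}\le1/20$. So the two samples are at $\mathrm{TV}$ distance at most $1/10$.

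*Decoding.* Run the learner on the simulated sample to get $D'$. Consider the event

$$\sum_a\ \sum_{s\in\{0,1\}^{\le\ell}}\Big|D'(0as)-\alpha K^{-h}(1-p)^{h(d+1)+|s|}D_B(s)\Big|\le\epsilon.$$

By (7), it has probability at least $2/3$ on a genuine sample. Its definition does not involve $z$, so it has probability at least $2/3-1/10=17/30$ on the simulated sample.

Choose a uniform address $a$ and set

$$f(s)=\frac{K^hD'(0as)}{\alpha(1-p)^{h(d+1)+|s|}}.$$

We have $(1-p)^L\ge1/2$. So on the above event, the mean over $a$ of $\sum_s|f(s)-D_B(s)|$ is at most $2\epsilon/\alpha=\eta/10$. By Markov's inequality the overall success probability is at least $(17/30)(9/10)=0.51$. The number and the lengths of the simulated strings are polynomial in $P$, which gives the time bound. □

**Definition 15** *Fix a rational $\nu\in(0,1/2)$. An LPN example for $\theta\in\{0,1\}^\lambda$ is a pair $(x,\langle x,\theta\rangle\oplus e)$, where $x$ is uniform, the inner product is modulo 2, and $e$ is an independent bit with mean $\nu$. Let $S(\lambda)$ be the least size of a randomised circuit that recovers every $\theta$ from independent examples with probability at least $1/3$. LPN is hard if $S(\lambda)=\lambda^{\omega(1)}$. It is subexponentially hard if $S(\lambda)>2^{\lambda^\kappa}$ for some $\kappa>0$ and all large $\lambda$.*

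For comparison, the algorithm of Blum et al. [6] takes time $2^{O(\lambda/\log\lambda)}$.

**Theorem 16** *Fix an efficient learner. Let $k\ge3$, $\epsilon\le(1-2\nu)/320$ and $\mu\le1/(2\log n)$.*

*(a) Suppose LPN is hard, and fix $\xi>0$. If $P$ is large enough and $n\ge P^\xi$, then $N\ge P^{1-\xi}$.*

*(b) Suppose LPN is subexponentially hard. There is a constant $C_0$, depending only on $\kappa$, such that if $P$ is large enough and $n\ge\log^{C_0}P$, then $N\ge P/\log^{C_0}P$.*

**Proof:** As in [14], LPN examples are generated by a binary PDFA $B$ that remembers its position and the parity so far. It has at most $b=2\lambda+1$ states, and its strings have length $\ell=\lambda+1$. Put $\eta=(1-2\nu)/8$, and suppose the hypotheses of Theorem 14 hold.

Given the function $f$ of that theorem, let $g(x)$ be a bit $y$ that maximises $f(xy)$. Each $x$ with $g(x)\ne\langle x,\theta\rangle$ contributes at least $2^{-\lambda}(1-2\nu)$ to the error of $f$. So $g$ is wrong on at most one eighth of its inputs. For uniform $x$ and the $i$-th unit vector $e_i$, it follows that $g(x)\oplus g(x\oplus e_i)=\theta_i$ with probability at least $3/4$. Majority votes then recover $\theta$ with probability at least $0.9$.

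Approximating the rational coin tosses with fair bits adds negligible error. So $\theta$ is recovered with probability at least $1/3$, and

$$S(\lambda)\le P^{C_1}, \tag{11}$$

where $C_1$ depends only on the learner and on $\nu$.

For (a), take $\lambda=\lceil P^{\xi/4}\rceil$. For (b), take $\lambda=\lceil(C_1\log P)^{1/\kappa}\rceil$ and $C_0=2\max\{2,1/\kappa\}+1$. In each case, for large $P$, inequality (11) is false, while the conditions on $k$, $\epsilon$ and $n$ in Theorem 14 hold.

Hence either $N>\eta P/(CR^2)$ or $\mu>1/(CR)$. In the second case, Theorem 19 in the appendix gives $N=\Omega(nk/\epsilon)=\Omega(P\mu^2)$. So $N=\Omega(P/R^2)$ in both cases. Finally, $R^2=o(P^\xi)$ in (a), and $R^2=o(\log^{C_0}P)$ in (b). □

## 8 Discussion and Conclusions

Theorems 7 and 11 combine to give the following strengthening of the main theorem of [17].

**Theorem 17** *Let $A$ be a $\mu$-separated PDFA with at most $t$ transitions. In particular, $A$ may be any $\mu$-distinguishable PDFA with $n$ states and $k$ symbols, with $t=nk$. Given $t,\mu,\epsilon$ and $\delta$, Algorithms 1 and 2 use*

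$$O\left(\frac{t+\ln(1/\delta)}{\epsilon^2}+\frac{t\ln(2t/\delta)}{\epsilon\mu^2}\right) \tag{12}$$

*strings, in time polynomial in the size of their input. With probability at least $1-\delta$ they return a PDFA $H$, with no more states than $A$, such that $L_1(D_A,D_H)\le\epsilon$.*

**Proof:** Take the least integer $m$ satisfying (3), and take

$$N_1=\Big\lceil\frac{16tm}{\epsilon}\Big\rceil,\qquad N_2=\Big\lceil\frac{256(t\ln4+\ln(4/\delta))}{\epsilon^2}+\frac{128\,t\ln(8t/\delta)}{\epsilon}\Big\rceil.$$

By Theorem 7 and (4), with probability at least $1-\delta/2$ the graph is correct and $L_1(D_A,D_F)\le\epsilon/2$. Theorem 11 then gives $L_1(D_F,D_H)\le\epsilon/2$, except with probability $\delta/2$. Each comparison in Algorithm 1 involves only counts of strings and prefixes that occur in the sample, so the time is polynomial. □

The parameters need not be known in advance.

**Corollary 18** *There is an algorithm that receives only $N$ strings and runs in expected time polynomial in their total length. It achieves $L_1(D_A,D_H)\le\epsilon$ with probability at least $1-\delta$ whenever $N$ exceeds a sufficiently large constant times the sum of (12) and $\epsilon^{-2}\ln\ln N$.*

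**Proof:** Split the sample into three nearly equal parts. For every pair $m,1/\mu'$ of powers of two not exceeding $N/6$, run Algorithm 1 on the first part and Algorithm 2 on the second. Discard the runs that fail. This leaves $J=O(\log^2N)$ hypotheses.

One run has $\mu/2<\mu'\le\mu$, with $m$ the least power of two that satisfies (3) for $\mu'$ and $\delta/2$. By Theorems 7 and 11, its error is at most $\epsilon/4$ with probability at least $1-\delta/2$.

Apply (2) to the hypotheses, using the third part of the sample. Estimate their probabilities for the at most $J^2$ sets of $\mathcal Y$ by drawing $N$ strings from each. This takes expected polynomial time by Proposition 8, whose proof does not use the correctness of $G$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the last two terms of (2) total $O(\sqrt{\ln(2J/\delta)/N})\le\epsilon/4$. □

In the range of Theorem 16(b), and under its assumption, Theorems 16, 17 and 19 determine the sample size for efficient learning to be (1), up to polylogarithmic factors. In the range of Theorem 19, if also $\mu^2\ge\epsilon\ln(2nk/\delta)$, Theorem 17 is optimal up to a constant with no hardness assumption.

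Palmer and Goldberg asked what can be learned without a priori distinguishability. Theorem 20 shows that, when time is unlimited, dropping it costs at most a factor of order $\log n$ over the lower bound of Theorem 19. For efficient learners the cost of small $\mu$ sets in near $\mu=\sqrt\epsilon$ and then grows as $\mu^{-2}$. We have not closed the polylogarithmic gap in the second term, and our lower bounds do not cover a two-letter alphabet.

## 9 Appendix

Here we bound the sample size when time is unlimited. The methods are standard: those of Assouad and Le Cam [19, Chapter 2] for the lower bound, and the minimum distance estimate for the upper bound.

**Theorem 19** *Let $n\ge8$, $k\ge3$, $\epsilon\le1/40$, $\mu\le1/(2\log n)$ and $\delta\le1/3$. Every learner with failure probability at most $\delta$ uses $\Omega((nk+\ln(1/\delta))/\epsilon^2)$ strings.*

**Proof:** Let $d$ be the largest integer with $2^{d+3}\le n$, and put $p=1/(2(d+1))\ge\mu$ and $\beta=20\epsilon$. Take a binary tree of depth $d$ whose nodes have distinct $(d+1)$-bit names.

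With probability $p$, a node emits $\#$ followed by its name, using name states as in Section 6. Otherwise an internal node emits a fair bit and moves to the corresponding child. A leaf that does not emit $\#$ picks uniformly one of $\lfloor(k-1)/2\rfloor$ disjoint pairs of other symbols, emits one member of the pair, and halts.

There are $I=2^d\lfloor(k-1)/2\rfloor\ge nk/64$ combinations of a leaf and a pair. In combination $i$, the two members have conditional probabilities $(1\pm\beta\theta_i)/2$, where $\theta\in\{\pm1\}^I$. The automaton has at most $n$ states, and the names make it $p$-distinguishable. Each combination has probability $w/I$, where $w=(1-p)^{d+1}\ge1/2$.

Guess $\theta_i$ by comparing the hypothesis's probabilities for the two strings of combination $i$. Each wrong guess contributes at least $w\beta/I\ge10\epsilon/I$ to the $L_1$ error. So the expected fraction of wrong guesses is at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

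Averaging over $\theta$ and $i$, there are two vectors that differ in one coordinate and whose sample laws are at $\mathrm{TV}$ distance at least $1/5$. The KL-divergence between these laws is

$$\frac{Nw}{I}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}{I}.$$

Pinsker's inequality gives $N=\Omega(nk/\epsilon^2)$.

Next, the targets for $\theta$ and $-\theta$ are at $L_1$ distance $2w\beta>2\epsilon$, so the learner tells them apart with error probability at most $\delta$. Their sample laws have KL-divergence at most $3N\beta^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [19, Chapter 2]. Hence $3N\beta^2\ge\ln(1/(4\delta))$. The two bounds together give the claim. □

**Theorem 20** *With unlimited time, $O((nk\log(2n)+\ln(1/\delta))/\epsilon^2)$ strings suffice to learn any PDFA with at most $n$ states and $k$ symbols to $L_1$ error $\epsilon$, with probability at least $1-\delta$.*

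**Proof:** Apply (2) to the class of all such PDFAs. The sets in $\mathcal Y$ have the form $\{s:D_A(s)>D_{A'}(s)\}$. There are at most $(n+2)^{2nk}$ choices for the graphs of $A$ and $A'$.

Fix one such choice. For a string that is not generated by both graphs, membership is already decided. For a string generated by both, $\ln D_A(s)-\ln D_{A'}(s)$ is a homogeneous linear function of its $2nk$ transition counts. By Sauer's lemma, a set of $V\ge2nk$ strings shattered by $\mathcal Y$ satisfies

$$2^V\le(n+2)^{2nk}\Big(\frac{eV}{2nk}\Big)^{2nk}.$$

So $\mathcal Y$ has VC dimension $V=O(nk\log(2n))$. For a class of VC dimension $V$, the empirical probabilities are uniformly within $O(\sqrt{(V+\ln(1/\delta))/N})$ of the true ones, with probability at least $1-\delta$ [11, Chapters 2–4]. Taking $\zeta=\epsilon/4$ in (2) completes the proof. □
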